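\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\setenumerate{label=(\roman*)}
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}_a}
\newcommand{\NC}{\mathcal{NC}_a}
\newcommand{\NR}{\mathcal{NR}_a}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\QQ}{\operatorname{Q}}
\newcommand{\RR}{\operatorname{R}}
\newcommand{\ind}[1]{\mathds{1}(#1)}

\title{Identifying Peer Effects in Consideration and Preferences: A Short Proof}
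\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kashaev, Lazzati, and Xiao show that a long record of choices reveals who influences whom, through which channel, and each agent's consideration probabilities and choice rule. We give a short proof under their assumptions. We write choice probabilities as values of a multilinear form. One identity then completes the network and gives the consideration probabilities up to scale. Two substitutions give counterfactual choices and the choice rule in closed form, without induction. We also show that the eigenvalue condition used for discrete-time data cannot hold with three or more alternatives, and we prove generic identification without it.
\end{abstract}

\section{Introduction}

\noindent A person may follow a friend because the friend brought an option to her attention, or because the friend made the option more attractive. The two explanations call for different policies, yet both produce correlated choices. \citet{klx}, henceforth KLX, prove that they can be told apart. In their model, variation in the choices of peers identifies the network, the type of each link, the consideration probabilities, and the choice rules, with no variation in covariates or menus.

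Their proof first finds the peers of an agent and singles out those who affect her preferences. We keep these two tests. Most of their argument comes afterwards. Agents with and without a consideration-only peer receive separate constructions, once for the consideration network and again for the consideration probabilities. One induction then removes alternatives from the menu, and a second rebuilds the choice rule on sets of increasing size.

We replace these steps with two observations. First, if two agents are both preference peers, or neither is, then exchanging their choices can affect only consideration. An agent is not her own peer, so she can be one of the two. The four constructions thereby become a single identity. Second, the choice probabilities are values of a multilinear form with one argument per nondefault alternative. Counterfactual choice probabilities and choice rules are other values of the same form. We can therefore solve one linear equation for each alternative and multiply out, which disposes of both inductions.

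To recover the choice probabilities from discrete-time data, KLX invoke a theorem that requires the transition rate matrix to have distinct eigenvalues. With three or more alternatives, as their separation of the two channels requires, this matrix always has a repeated eigenvalue. We give a direct argument that allows repeated eigenvalues. Nothing else in the paper depends on that argument.

We close with earlier work. The model joins the revision process of \citet{blume} to the consideration sets of \citet{manski} and \citet{mm}. \citet{kl19} treat peer effects in consideration alone, and \citet{kl25} treat limited attention to peers. We know of no proof of the KLX theorem other than theirs. Besides the two tests, we owe to it the factorization~\eqref{eq:factor}, the special cases of~\eqref{eq:swap}, and formula~\eqref{eq:delete} for one removed alternative. Writing an average over independent inclusions as a multilinear function is standard; see \citet{owen}. Formula~\eqref{eq:rule} is a M\"obius inversion over menus; \citet{abaluck} and \citet{abkk} contain related uses of actual or induced menu variation. The aliasing problem in discrete-time data is studied by \citet{phillips} and \citet{blevins17,blevins25}. That two logarithms of a matrix typically commute goes back to \citet{hille}, and commuting matrices are a familiar tool in the Markov embedding problem \citep{baake}.

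Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} derives the identities and states the results, which carry the same numbers as in KLX. Section~\ref{sec:end} concludes. Appendix~\ref{app} contains the proofs.

\section{The Model}\label{sec:model}

\noindent This section restates the model and the assumptions of KLX.

\subsection{Network, Consideration, and Choice}

\noindent\textbf{Network} Agents in $\cA=\{1,\dots,A\}$, $A\ge2$, choose from the menu $\cY=\{0,1,\dots,Y\}$, $Y\ge1$, where $0$ is the default. A configuration is a vector $\y\in\cY^A$, and $\y_i^v$ is $\y$ with Agent $i$ moved to $v$. Agent $a$ has consideration peers $\NC$ and preference peers $\NR$, both subsets of $\cA\setminus\{a\}$. Her reference group is $\N=\NC\cup\NR$. Peers in $\NC\setminus\NR$, $\NR\setminus\NC$, and $\NC\cap\NR$ are called consideration-only, preference-only, and consideration-preference peers.

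\medskip
\noindent\textbf{Choice} Agents revise their choices at the rings of independent Poisson clocks with rates $\lambda_a>0$. At a revision, Agent $a$ considers alternative $v$ with probability $\QQ_a(v\mid\y)$, and she always considers the default. From the resulting set $\cC$ she picks $v$ with probability $\RR_a(v\mid\y,\cC)$, which is zero if $v\notin\cC$. Only the choices of $\NC$ enter $\QQ_a$, and only those of $\NR$ enter the choice rule $\RR_a$.

\subsection{Assumptions}

\noindent Each assumption applies to every Agent $a$. For $w\ne0$, let $c_w(\y)$ and $r_w(\y)$ count the members of $\NC$ and of $\NR$ who pick $w$, and let $q_w(\y)=\QQ_a(w\mid\y)$. We leave $a$ out of this notation.

\begin{assumption}[Independent Consideration]\label{a1}
Alternatives enter the consideration set independently.
\end{assumption}

\noindent The conditional choice probabilities (CCPs) are therefore
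\begin{equation}\label{eq:ccp}
\PP_a(v\mid\y)=\sum_{\cC:\,0\in\cC\subseteq\cY}\RR_a(v\mid\y,\cC)\prod_{w\in\cC\setminus\{0\}}q_w(\y)\prod_{w\in\cY\setminus\cC}\bigl(1-q_w(\y)\bigr).
\end{equation}
Replacing $\cY$ here by a smaller menu $\mathcal M\ni0$ defines the counterfactual CCP $\PP^*_a(v\mid\y,\mathcal M)$.

\begin{assumption}[Consideration]\label{a2}
For all $v\neq0$ and $\y$: (i) $q_v(\y)>0$; (ii) $q_v(\y)=\QQ_a(v\mid c_v(\y))$; and (iii) the ratios $t_v(n)=\QQ_a(v\mid n+1)/\QQ_a(v\mid n)$ satisfy $t_v(0)\ne1$ and $t_v(0)\ne t_v(1)$.
\end{assumption}

\begin{assumption}[Preferences]\label{a3}
For all $v\neq0$ and $\y$: (i) $\RR_a(v\mid\y,\cC)>0$ for some $\cC$ that has positive probability at $\y$; (ii) $\RR_a(v\mid\y,\cC)$ depends on $\y$ only through $(r_w(\y))_{w\in\cC\setminus\{0\}}$; and (iii) when all counts are zero, raising $r_v$ to one changes $\RR_a(v\mid\cdot,\cC)$ strictly, in the same direction for all $\cC\ni v$.
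\end{assumption}

\begin{assumption}[Network]\label{a4}
If Agent $a$ has a consideration-preference peer, she also has a consideration-only or a preference-only peer.
\end{assumption}

\noindent The last assumption is the regularity condition that KLX maintain throughout. It treats~\eqref{eq:ccp} as a function of the counts.

\begin{assumption}[Regularity]\label{a5}\leavevmode
\begin{enumerate}
\item For each $i\in\NC\cap\NR$ there are $v\neq0$ and $\y$ with $y_i=0$ at which raising both $r_v$ and $c_v$ by one changes $\PP_a(v\mid\cdot)$.
\item If $Y\ge2$ and $|\N|\ge2$, then for each $i\in\NR$ there are a peer $j\ne i$, distinct $v,w\ne0$, and $\y$ with $y_i=y_j=0$ such that raising $r_v$ by one has different effects on $\ln\PP_a(v\mid\cdot)$ at $\y$ and at $\y_j^w$.
\end{enumerate}
\end{assumption}

\noindent KLX impose (ii) for each of the three possible types of $j$. One is enough.

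\subsection{Equilibrium Behavior}

\noindent Configurations follow a Markov process whose transition rate matrix $\W$ acts on functions $f:\cY^A\to\mathbb R$ by
\begin{equation}\label{eq:W}
\W f(\y)=\sum_{a\in\cA}\sum_{v\in\cY}\lambda_a\PP_a(v\mid\y)\bigl[f(\y_a^v)-f(\y)\bigr].
\end{equation}
When all CCPs are positive, the process is irreducible. It then has a unique invariant distribution, with full support, and one long path reveals its transition probabilities. Like KLX, we take these probabilities as the data.

\section{Empirical Content of the Model}\label{sec:id}

\noindent An object is identified if it is the same in any two models that satisfy the stated hypotheses and generate the same data. For $\QQ_a$ and $\RR_a$, this refers to counts that can occur and to sets that contain the default. We first go from the CCPs to the model, and then from the data to the CCPs.

\subsection{Identification of the Model From $\PP$}

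\noindent Fix Agent $a$, and \emph{let Assumptions~\ref{a1}--\ref{a3} hold throughout this subsection}.

At a revision, give alternative $w\ne0$ the state $*$ if it is overlooked and the state $r_w(\y)$ if it is considered. By Assumption~\ref{a1} the $Y$ states are independent. Writing $\delta_s$ for the unit mass at $s$, we can express their distributions as the vectors
\[
m_w(\y)=\bigl(1-q_w(\y)\bigr)\,\delta_*+q_w(\y)\,\delta_{r_w(\y)}.
\]
By Assumption~\ref{a3}(ii) the choice rule depends on the states alone. Let $F_v(\delta_{s_1},\dots,\delta_{s_Y})$ be the probability of picking $v$ in states $s_1,\dots,s_Y$ (zero if these counts cannot occur together), and extend $F_v$ linearly in each argument. Equation~\eqref{eq:ccp} becomes
\begin{equation}\label{eq:form}
\PP_a(v\mid\y)=F_v\bigl(m_1(\y),\dots,m_Y(\y)\bigr).
\end{equation}
For $v\ne0$, the form $F_v$ vanishes when its $v$th argument is $\delta_*$. Hence
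\begin{equation}\label{eq:factor}
\PP_a(v\mid\y)=q_v(\y)\,D_v(\y),
\end{equation}
where $D_v(\y)$ is~\eqref{eq:form} with $\delta_{r_v(\y)}$ as the $v$th argument. Both factors are positive, and $D_v$ does not involve $c_v$.

\medskip
\noindent\textbf{Network} Say that two agents are \emph{on the same side} if both are in $\NR$ or both are outside it. Agent $a$ herself is outside $\NR$ and outside $\NC$. Fix $v\ne0$, and let $p(S)$ be the CCP of $v$ when the agents in $S$ pick $v$ and all others pick the default. Replacing a member of $S$ by an agent on the same side can change no count except $c_v$. So, by~\eqref{eq:factor}, if $i,j\notin S$ are on the same side, then
\begin{equation}\label{eq:swap}
\frac{p(S\cup\{i\})}{p(S\cup\{j\})}=t_v\bigl(|S\cap\NC|\bigr)^{\,\ind{i\in\NC}-\ind{j\in\NC}}.
\end{equation}
Call $i,j$ a \emph{contrasting pair} if they are on the same side and exactly one of them is in $\NC$. Assumption~\ref{a4} says that such a pair exists whenever $\NC\neq\emptyset$: a consideration-only peer contrasts with $a$, and a consideration-preference peer contrasts with a preference-only one.

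The two tests of KLX recover $\N$ and $\NR$. Identity~\eqref{eq:swap} does the rest. With $S=\emptyset$ it detects contrasting pairs, and with $S=\{k\}$ it tells whether $k$ affects consideration.

\begin{proposition}\label{p1}
Under Assumption~\ref{a5}(i), $\N$ is identified from $\PP_a$.
\end{proposition}

\begin{proposition}\label{p2}
Under Assumption~\ref{a5}(ii), if $Y\ge2$ and $|\N|\ge2$, then $\NR$ and $\NC\setminus\NR$ are identified. So is the unordered pair of sets $\{\NR\cap\NC,\ \NR\setminus\NC\}$.
\end{proposition}

\begin{proposition}\label{p3}
Under Assumptions~\ref{a4} and~\ref{a5}(i), if $\NC\setminus\NR$ is known and $|\N|+|\NC\setminus\NR|\ge3$, then $\NC$ and $\NR$ are identified.
\end{proposition}

\begin{example}
As in the running example of KLX, let $Y=2$, $\mathcal{NC}_1=\{2,3\}$, and $\mathcal{NR}_1=\{3\}$. Take $\QQ_1(v\mid n)=(n+1)/3$. Among the considered alternatives, let choice be proportional to the weights $1$ for the default and $1+r_v$ for $v\ne0$. Write $\PP_1(v\mid y_2y_3)$ for the CCPs. For the contrasting pair $i=2$, $j=1$, the left side of~\eqref{eq:swap} at $S=\emptyset$ and at $S=\{3\}$ is
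\[
\frac{\PP_1(1\mid10)}{\PP_1(1\mid00)}=\frac{8/27}{4/27}=2,\qquad
\frac{\PP_1(1\mid11)}{\PP_1(1\mid01)}=\frac{11/18}{11/27}=\frac32.
\]
The two numbers differ, so Agent 3 affects consideration. They also equal $t_1(0)$ and $t_1(1)$.\hfill$\square$
\end{example}

\noindent\textbf{Consideration Probabilities and Choice Rules} Larger sets $S$ in~\eqref{eq:swap} give the remaining ratios.

\begin{proposition}\label{p4}
Under Assumption~\ref{a4}, if $\NC$ and $\NR$ are known, then $t_v(n)$ is identified for all $v\ne0$ and $0\le n<|\NC|$.
\end{proposition}

The objects still to be found are values of $F_v$. Removing $w$ from the menu sets the $w$th argument to $\delta_*$, and considering $w$ for sure sets it to $\delta_{r_w}$. Let $m_w^n=(1-\QQ_a(w\mid n))\delta_*+\QQ_a(w\mid n)\delta_0$, the value of $m_w$ when the only peers at $w$ are $n$ consideration-only peers. The definitions give
\begin{equation}\label{eq:subs}
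\delta_*=\frac{m_w^1-t_w(0)\,m_w^0}{1-t_w(0)},\qquad\qquad
\delta_{r_w}=\frac{m_w+(q_w-1)\,\delta_*}{q_w}.
\end{equation}
The next two results come from substituting these expressions into $F_v$.

\begin{proposition}\label{p5}
Suppose $\NC$ and $\NR$ are known. Let $\cZ\subseteq\cY\setminus\{0\}$, and let $\y$ have distinct consideration-only peers $i_z$, $z\in\cZ$, at the default. For $T\subseteq\cZ$, form $\y^T$ from $\y$ by moving to the default everyone whose choice is in $\cZ$, and then moving $i_z$ to $z$ for each $z\in T$. Then, for every $v$, the counterfactual CCP is identified by
\begin{equation}\label{eq:delete}
\PP_a^*(v\mid\y,\cY\setminus\cZ)=\frac{\sum_{T\subseteq\cZ}\PP_a(v\mid\y^T)\prod_{z\in\cZ\setminus T}\bigl(-t_z(0)\bigr)}{\prod_{z\in\cZ}\bigl(1-t_z(0)\bigr)}.
\end{equation}
\end{proposition}

\begin{proposition}\label{p6}
Suppose Assumption~\ref{a4} holds, $\NC$ and $\NR$ are known, and $|\NC\setminus\NR|\ge Y-1$. Suppose also that, for each $v\ne0$, one nonzero value of $\QQ_a(v\mid\cdot)$ or of $\RR_a(v\mid\cdot,\{0,v\})$ is known. Then $\QQ_a$ and $\RR_a$ are identified, and for $v\in\cC\setminus\{0\}$,
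\begin{equation}\label{eq:rule}
\RR_a(v\mid\y,\cC)=\frac{\sum_{T\subseteq\cC\setminus\{0,v\}}\PP_a^*(v\mid\y,\cC\setminus T)\prod_{w\in T}\bigl(q_w(\y)-1\bigr)}{\prod_{w\in\cC\setminus\{0\}}q_w(\y)}.
\end{equation}
\end{proposition}

\begin{example}[continued]
We have $\PP_1(1\mid20)=7/54$ and $t_2(0)=2$, so~\eqref{eq:delete} gives $\PP_1^*(1\mid00,\{0,1\})=2\cdot\frac4{27}-\frac7{54}=\frac16$. If $\QQ_1(v\mid2)=1$ is known, the ratios give $\QQ_1(v\mid0)=\frac13$. Then~\eqref{eq:rule} gives $\RR_1(1\mid00,\cY)=9\left(\frac4{27}-\frac23\cdot\frac16\right)=\frac13$.\hfill$\square$
\end{example}

\begin{rem}
Our statements spell out three conditions that KLX use in their proofs without listing them. First, the inequalities in Assumption~\ref{a5} hold at configurations where the moves can be made; inequalities at counts that never occur do not restrict the data. Second, the known value in Proposition~\ref{p6} is nonzero, since one divides by it. Third, that proposition uses Assumption~\ref{a4}. This is automatic if $Y\ge2$. If $Y=1$ and $\NC=\NR$, only the product of $\QQ_a$ and $\RR_a$ at each count is observed.
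\end{rem}

\begin{rem}
Moving Agent $a$ in~\eqref{eq:swap} is just notation for moving no one. The results therefore also hold conditional on her own choice and on the history, as in Proposition~4.1 of KLX.
\end{rem}

\subsection{Identification of $\PP$}

\noindent Dataset 1 follows the process in continuous time and reveals $\W$. Dataset 2 samples it at intervals of length $\Delta>0$ and reveals $e^{\Delta\W}$.

\begin{proposition}[Dataset 1]\label{p7}
The CCPs and the clock rates are identified from $\W$.
\end{proposition}

For Dataset 2, KLX assume, among other things, that $\W$ has distinct eigenvalues, and they apply results of Blevins. That assumption fails whenever $Y\ge2$. To see this, call a product of indicators $\ind{y_a=v}$, $v\ne0$, over distinct agents a \emph{monomial}. The monomials, including the empty product $1$, form a basis of the functions on $\cY^A$. By~\eqref{eq:W},
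\[
\Bigl(\W+\sum_a\lambda_aI\Bigr)f(\y)=\sum_a\lambda_a\sum_v\PP_a(v\mid\y)f(\y_a^v),
\]
and the $a$th term on the right does not depend on $y_a$. So the $Y^A$ monomials that involve every agent never appear on the right. Thus $-\sum_a\lambda_a$ is an eigenvalue of multiplicity at least $Y^A$.

Generic identification holds nonetheless. Fix the network. Let $\theta$ list the clock rates and the free values of $\QQ_a$ and $\RR_a$ at nondefault alternatives, with or without the counting restrictions in Assumptions~\ref{a2}(ii) and~\ref{a3}(ii) and the normalization in Proposition~\ref{p6}. Alternatively, let $\theta$ list the clock rates and the nondefault CCPs, each $\PP_a$ being an arbitrary function of the choices of $\N$.

\begin{proposition}[Dataset 2]\label{p8}
Under Assumption~\ref{a1}, for every network, every $\Delta>0$, and Lebesgue-almost every $\theta$, the CCPs and the clock rates are identified from $e^{\Delta\W}$. The network need not be known.
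\end{proposition}

Applying Proposition~\ref{p7} or~\ref{p8}, and then Propositions~\ref{p2}, \ref{p3}, and~\ref{p6}, recovers the whole model.

\begin{theorem}
Let Assumptions~\ref{a1}--\ref{a5} hold and $Y\ge2$. Suppose every agent has at least two peers, has at least $Y-1$ consideration-only peers, and satisfies the normalization in Proposition~\ref{p6}. Then $(\NC,\NR,\QQ_a,\RR_a,\lambda_a)_{a\in\cA}$ is identified from Dataset 1 and, for almost every $\theta$, from Dataset 2.
\end{theorem}

\section{Conclusion}\label{sec:end}

\noindent Once the preference peers are known, the model is recovered from the exchange identity~\eqref{eq:swap} and the substitutions~\eqref{eq:subs}. The resulting formulas are explicit in the CCPs, so they can be used as plug-in estimators. Their denominators show where precision is lost: when peers barely move consideration, or when alternatives are rarely considered.

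\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{p1}}
\noindent We show that $\N$ is the set of agents on whose choices $\PP_a$ depends. No one outside $\N$ affects $\PP_a$. Start with everyone at the default and move one peer to $v\neq0$. A consideration-only peer changes $q_v$, by Assumption~\ref{a2}(iii), and leaves $D_v$ fixed. A preference-only peer leaves $q_v$ fixed and changes $D_v$: it is an average of the values $\RR_a(v\mid\cdot,\cC)$, $\cC\ni v$, with unchanged weights, and these values all move strictly in one direction by Assumption~\ref{a3}(iii). The remaining peers affect $\PP_a$ by Assumption~\ref{a5}(i).\qed

\subsection{Proof of Proposition~\ref{p2}}
\noindent Let $i\ne j$, let $y_i=y_j=0$, and let $v,w\neq0$ be distinct. Compare the effects on $\ln\PP_a(v\mid\cdot)=\ln q_v+\ln D_v$ of moving $i$ to $v$ at $\y$ and at $\y_j^w$. The effect on $\ln q_v$ is the same at both. The effect on $\ln D_v$ is zero if $i\notin\NR$, and it is the effect of raising $r_v$ if $i\in\NR$. By Assumption~\ref{a5}(ii), some such comparison shows a difference if and only if $i\in\NR$.

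The two sides are now known. By~\eqref{eq:swap} and $t_v(0)\ne1$,
\begin{equation}\label{eq:same}
\text{agents $i,j$ on the same side contrast if and only if }p(\{i\})\ne p(\{j\}).
\end{equation}
Taking $j=a$ identifies $\NC\setminus\NR$. Taking $i,j\in\NR$ identifies the unordered pair.\qed

\subsection{Proof of Proposition~\ref{p3}}
\noindent Proposition~\ref{p1} gives $\NR=\N\setminus(\NC\setminus\NR)$. By~\eqref{eq:same}, which holds for every $Y$, all contrasting pairs are known. If there is none, $\NC=\emptyset$. Otherwise choose a pair $i,j$, outside $\NR$ if possible.

If $\NR=\emptyset$ we are done. If not, by~\eqref{eq:same} it suffices to decide whether a single $k\in\NR$ belongs to $\NC$. We can take $k\ne i,j$, because the pair lies in $\NR$ only when $\NC\setminus\NR=\emptyset$, and then $|\NR|\ge3$. Since $t_v(1)\ne t_v(0)$, we have $k\in\NC$ if and only if the left side of~\eqref{eq:swap} differs between $S=\emptyset$ and $S=\{k\}$.\qed

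\subsection{Proof of Proposition~\ref{p4}}
\noindent In~\eqref{eq:swap}, take a contrasting pair with $i\in\NC$ and any $n$-element set $S\subseteq\NC\setminus\{i\}$.\qed

\subsection{Proof of Proposition~\ref{p5}}
\noindent The left side of~\eqref{eq:delete} is $F_v$ with arguments $\delta_*$ for $z\in\cZ$ and $m_w(\y)$ for $w\notin\cZ$. Substitute the first expression in~\eqref{eq:subs} for each $z\in\cZ$ and expand. The term indexed by $T$ has arguments $m_z^1$ for $z\in T$, $m_z^0$ for $z\in\cZ\setminus T$, and $m_w(\y)$ for $w\notin\cZ$. These are the vectors $m_1(\y^T),\dots,m_Y(\y^T)$, so~\eqref{eq:form} gives~\eqref{eq:delete}. Each $t_z(0)$ is known from~\eqref{eq:swap} with the pair $i_z,a$.\qed

\subsection{Proof of Proposition~\ref{p6}}
\noindent The left side of~\eqref{eq:rule} is $F_v$ with arguments $\delta_{r_w(\y)}$ for $w\in\cC\setminus\{0\}$ and $\delta_*$ elsewhere. Substitute the second expression in~\eqref{eq:subs} and expand. Terms with $\delta_*$ as the $v$th argument vanish, and the rest give~\eqref{eq:rule}.

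Now consider only those $\y$ with all consideration-only peers at the default; this does not restrict the counts $r_w$. A menu containing $0$ and $v$ omits at most $Y-1$ alternatives, so Proposition~\ref{p5} identifies every $\PP_a^*$ in~\eqref{eq:rule}. In particular, it identifies
\[
\PP_a^*(v\mid\y,\{0,v\})=q_v(\y)\RR_a(v\mid\y,\{0,v\}).
\]
Either normalization thus gives one value of $\QQ_a(v\mid\cdot)$, and Proposition~\ref{p4} gives the others. Then~\eqref{eq:rule} identifies $\RR_a(v\mid\cdot)$ for $v\neq0$, and the default takes the remaining probability.\qed

\subsection{Proof of Proposition~\ref{p7}}
\noindent Since $\PP_a$ does not depend on $y_a$, the transition rate from $\y_a^u$ to $\y_a^v$, for any $u\ne v$, is $\lambda_a\PP_a(v\mid\y)$. Summing these numbers over $v$ gives $\lambda_a$.\qed

\subsection{Proof of Proposition~\ref{p8}}
\noindent Let $\cL$ be the vector space of operators of the form~\eqref{eq:W} with $\lambda_a\PP_a(v\mid\y)$ replaced by real rates $x_a(v\mid\y)$ that do not depend on $y_a$ and whose totals $\xi_a=\sum_vx_a(v\mid\y)$ do not depend on $\y$. It contains the transition rate matrix of every model on every network. Suppose the true network has $K$ connected components, ignoring the type and direction of links. Grouping the terms of~\eqref{eq:W} by component gives $\W=\W_1+\dots+\W_K$, where the $\W_k\in\cL$ are linearly independent and commute. We prove two claims for almost every $\theta$:
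\begin{enumerate}
\item if $e^{\Delta\W'}=e^{\Delta\W}$, then $\W'$ commutes with $\W$;
\item the elements of $\cL$ that commute with $\W$ form a space of dimension at most $K$.
\end{enumerate}
They imply that any $\W'\in\cL$ that fits the data equals $\sum_k\kappa_k\W_k$ for some real $\kappa_k$. On functions of the choices in component $k$, the operators $\W$ and $\W'$ act as $\W_k$ and $\kappa_k\W_k$. Their exponentials have the same determinant there, and $\W_k$ has negative trace, so $\kappa_k=1$. Hence $\W'=\W$, and Proposition~\ref{p7} applies.

\medskip
\noindent\emph{Proof of (i).} Multiplying all clock rates by $s>0$ multiplies $\W$ by $s$. For all but countably many $s$, distinct eigenvalues $\mu$ then have distinct values of $e^{\Delta\mu}$. By Fubini's theorem this holds for almost every $\theta$. In that case, take a polynomial $\varphi$ that agrees to order $(Y+1)^A$, at each $e^{\Delta\mu}$, with the branch of $\Delta^{-1}\log$ that returns $\mu$. Then $\W=\varphi(e^{\Delta\W})=\varphi(e^{\Delta\W'})$, which commutes with $\W'$.

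\medskip
\noindent\emph{Proof of (ii).} Write $[X,\W]=X\W-\W X$. The claim says that the linear map $X\mapsto[X,\W]$ on $\cL$ has a nonzero minor of order $\dim\cL-K$. Minors are polynomials in $\theta$, and a nonzero polynomial vanishes only on a null set. So it suffices to check the claim at one real $\theta$, whose entries need not be probabilities.

Take $\lambda_a=2^a$ and, for $v\ne0$,
\[
\PP_a(v\mid\y)=\varepsilon\,(1+c_v(\y))(1+r_v(\y)).
\]
These CCPs arise from $\QQ_a(v\mid\y)=\alpha_{av}(1+c_v(\y))$ and $\RR_a(v\mid\y,\cC)=\beta_{av}(1+r_v(\y))$, $v\in\cC$, with $\alpha_{av}\beta_{av}=\varepsilon$. Either constant can be set to meet a normalization.

Let $G_\xi\in\cL$ have rates $\xi_a\ind{v=0}$. For a monomial $f$ we have $G_\xi f=-\xi_ff$, where $\xi_f$ is the sum of $\xi_a$ over the agents in $f$. For $\varepsilon\ne0$ write $\W=G_\lambda+\varepsilon V$ and $X=G_\xi+\varepsilon H$, where $V,H\in\cL$ have zero totals and $V$ does not depend on $\varepsilon$. Then $[X,\W]=0$ becomes
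\[
[G_\xi,V]+[H,G_\lambda]+\varepsilon[H,V]=0,
\]
a linear system in $(\xi,H)$. Its rank for small $\varepsilon$ is at least its rank at $\varepsilon=0$, so we may set $\varepsilon=0$. If $H_{f,g}$ denotes the coefficient of the monomial $g$ in $Hf$, the system then reads
\begin{equation}\label{eq:entries}
(\lambda_f-\lambda_g)\,H_{f,g}=(\xi_f-\xi_g)\,V_{f,g}\quad\text{for all monomials }f,g.
\end{equation}

For $f=\ind{y_a=v}$, $v\neq0$, the function $Hf$ is the rate that $H$ assigns to $a$ and $v$. Its monomials $g$ do not involve $a$, so $\lambda_g\ne\lambda_f$ by uniqueness of binary expansions. Thus $\xi$ determines $H$.

Finally, let $b\in\N$, $f=\ind{y_a=1}$, and $g=\ind{y_b=1}$. From $H(fg)=g\,Hf+f\,Hg$ we get $H_{fg,g}=H_{f,1}+H_{f,g}$, and likewise for $V$. Subtracting~\eqref{eq:entries} at $(f,1)$ from~\eqref{eq:entries} at $(fg,g)$ gives $\lambda_aH_{f,g}=\xi_aV_{f,g}$. Subtracting~\eqref{eq:entries} at $(f,g)$ from this gives $\lambda_bH_{f,g}=\xi_bV_{f,g}$. Since $Vf=\lambda_a(1+c_1)(1+r_1)$, the coefficient $V_{f,g}$ is $\lambda_a$ or $3\lambda_a$. Therefore $\xi_a/\lambda_a=\xi_b/\lambda_b$. This ratio is constant on each component, so the solutions form a space of dimension at most $K$.\qed

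\end{document}
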